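# Last exit times for order-invariant estimators: the efficiency bound and its attainment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $N_\varepsilon$ be the last sample size at which an estimator is farther than $\varepsilon$ from its target. For i.i.d. data and differentiable parameters, we prove that the Brownian limit of $\varepsilon^2N_\varepsilon$, taken with the efficient covariance, is an efficiency bound for all estimators that ignore the order of the observations. No expansion or regularity of the estimator is assumed. In the local minimax sense, and as an upper limit when $\varepsilon\to0$, it bounds every moment of order at least $1/2$, in any norm. For a real parameter it also bounds every quantile of level at least $0.8$, even for estimators tuned to $\varepsilon$. At low levels this fails. We also show that every asymptotically linear estimator has an order-invariant version for which the Brownian limit holds with all moments, provided its influence functions form a Donsker class with square integrable envelope. For a real parameter and regular estimators, adaptation for the last exit time is therefore possible exactly when classical adaptation is.

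**AMS Classification:** Primary 62F12; secondary 62G20, 62L12.

**Keywords:** Last exit time, Asymptotic efficiency, Symmetric statistics, Glivenko–Cantelli statistics, Adaptive estimation.

## 1 Introduction

A strongly consistent estimator $T_n$ of $\theta$ makes finitely many errors larger than $\varepsilon$. The time of the last one,
$$N_\varepsilon:=\sup\{n\ge1:\|T_n-\theta\|>\varepsilon\},\qquad \sup\emptyset:=0,$$
tells how long one must sample before the estimates stay accurate for good. When $T_n-\theta$ is a sample mean, up to a remainder that is small uniformly in time,
$$\varepsilon^2N_\varepsilon\ \xrightarrow{d}\ \sup_{0\le s\le1}\|Z(s)\|^2\qquad(\varepsilon\to0),\tag{1}$$
where $Z$ is a Brownian motion with the asymptotic covariance of $T_n$. Results of this type are due to [Stute, 1983] for M-estimators, to [Hjort and Fenstad, 1992] for smooth estimators and the Glivenko–Cantelli statistic, and to [Grønneberg and Hjort, 2011] for Hadamard differentiable functionals. Hjort and Fenstad compared the limits (1) for competing estimators and concluded that maximum likelihood is stochastically the fastest. [Atlagh *et al.*] considered (1) for Donsker classes and for the adaptive estimates of [Klaassen, 1987].

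These works leave two questions. The first is whether (1), with the efficient covariance, is really a bound, or only the best value among competitors having a linear expansion. Classical efficiency theory looks at one sample size at a time. For a real parameter with efficient variance $\sigma^2$, it yields the bound $\sigma^2$ for $\varepsilon^2EN_\varepsilon$. The mean of the limit (1) is $2\mathsf G\sigma^2\approx1.83\,\sigma^2$, where $\mathsf G$ is Catalan's constant.

The second question is whether (1) can be reached when a nuisance parameter is unknown. The expansions available for adaptive estimates hold in probability, and that alone says nothing about $N_\varepsilon$. For continuous data with finite variance, $\bar X_n+1\{X_n>\max_{i<n}X_i\}$ has the same expansion as $\bar X_n$, yet $N_\varepsilon=\infty$ a.s. for $\varepsilon<1$.

We answer both questions for *order-invariant* estimators, which are those that depend on the sample through its empirical measure. They include maximum likelihood and Bayes estimators, plug-in rules, U-statistics, and the usual shrinkage and superefficient estimators. Our lower bounds do not cover estimators that use the order of the data.

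The main tool is a representation theorem. In the sequential form of Le Cam's theory ([van der Vaart, 1991], [Hirano and Porter, 2023]), an estimator becomes a rule that may use the whole past of a Brownian motion with drift. We show that an order-invariant estimator becomes a rule that uses only the *current position*, together with an ancillary variable common to all times. Rules of this kind can be handled by convexity and by rearrangement.

Section 2 proves the representation. Section 3 derives the bounds for moments and for quantiles, and shows that the empirical distribution function is asymptotically minimax for last exit times among order-invariant estimators. Section 4 treats attainment and adaptive estimates.

## 2 Order-invariant estimators in the Gaussian limit

The observations $X_1,X_2,\dots$ are i.i.d. on a measurable space $\mathcal X$, with law in a model $\mathcal P$. We write $Pf:=\int f\,dP$, and $P_n$ for the empirical measure. The parameter $\theta=(\theta_f)_{f\in\mathcal F}$ maps $\mathcal P$ into $\ell^\infty(\mathcal F)$, where $\mathcal F$ is countable and $\|\cdot\|$ is the supremum norm. Any norm on $\mathbb R^d$ is of this form. The Euclidean norm is $|\cdot|$.

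A statistic of $X_1,\dots,X_n$ is *order-invariant* if it is symmetric in these arguments. It may also depend on an auxiliary variable $\omega$, independent of the data and the same for all $n$. An estimator $T=(T_n)$ is order-invariant if each $T_n$ is.

A *regular submodel* at $P$ is a measurable family $(P_u)\subset\mathcal P$, indexed by $u$ near $0$ in $\mathbb R^d$, with $P_0=P$ and the following properties.

**(H1)** $\int\big(\sqrt{dP_u}-\sqrt{dP}-\tfrac12u^\top\dot\ell\,\sqrt{dP}\big)^2=o(|u|^2)$, where $P\dot\ell=0$ and $P\dot\ell\dot\ell^\top$ is the identity.

**(H2)** For each $f$, the map $u\mapsto\theta_f(P_u)$ is measurable and equals $\theta_f(P)+A_fu+o(|u|)$ for some row vector $A_f$.

Throughout, $B$ is a standard Brownian motion in $\mathbb R^d$. Given a grid $1=t_1<\dots<t_q$ and a real $n>0$, we put $n_i:=\lceil nt_i\rceil$ and $B_i:=B(1/t_i)$.

**Theorem 1** *Assume (H1), and fix a grid, $H>0$ and $\eta>0$. For all large $n$ the following holds. Let $Y_i$ be any order-invariant statistic of $X_1,\dots,X_{n_i}$, $i=1,\dots,q$. Then there are measurable maps $\tau_i$ and a random element $V$, independent of $B$ and not depending on $h$, such that for every $h\in[-H,H]^d$ the law of $(Y_i)_{i\le q}$ under $P_{h/\sqrt n}$ is within $\eta$, in total variation, of the law of*
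$$\big(\tau_i(h+B_i,V)\big)_{i\le q}.$$

**Proof**

*Reduction to a simple score.* Let $\delta>0$. Choose a simple function $\tilde\ell$ with mean zero, identity covariance and $P|\dot\ell-\tilde\ell|^2\le\delta^2$. It is constant on the cells of a partition $C_0,\dots,C_\kappa$ of $\mathcal X$, all of positive probability. Put $dQ_u:=(1+u^\top\tilde\ell)\,dP$ for small $u$. By (H1),
$$\|\sqrt{dP_u}-\sqrt{dQ_u}\|_2\le\tfrac12\delta|u|+o(|u|).$$
The squared Hellinger distance is subadditive over products. Hence the laws of the first $n_q$ observations under $P_{h/\sqrt n}$ and $Q_{h/\sqrt n}$ are at total variation distance at most $\frac12\delta H\sqrt{dt_q}+o(1)$. We choose $\delta$ so that this is eventually below $\eta/2$, and work under $Q_{h/\sqrt n}$.

*Removing the past.* Under $Q_u$, an observation falling in $C_c$ has conditional law $P(\cdot\mid C_c)$, whatever $u$ is. Let $X'=(X'_{c,j})$ be an independent array in which $X'_{c,j}$ has law $P(\cdot\mid C_c)$. We generate the sample by first drawing the sequence of cells, independently of $X'$, and then letting the $j$-th observation in $C_c$ be $X'_{c,j}$.

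Let $\nu_i\in\mathbb Z^\kappa$ count the observations in $C_1,\dots,C_\kappa$ up to time $n_i$. Up to order, the first $n_i$ observations are initial segments of the rows of $X'$, whose lengths are determined by $\nu_i$. Order invariance therefore gives the exact representation
$$Y_i=\gamma_i(\nu_i,X',\omega),\tag{2}$$
with $(X',\omega)$ independent of $(\nu_1,\dots,\nu_q)$. Extend $\gamma_i$ arbitrarily to integer vectors that are not possible counts.

*Passing to the limit.* Let $e(x)\in\mathbb R^\kappa$ be the vector of indicators of $C_1,\dots,C_\kappa$. Complete $\tilde\ell$ to an orthonormal basis $\xi=\Xi(e-Pe)$ of the centred functions that are constant on the cells. The matrix $\Xi$ is invertible, and $Q_u\xi=(u,0)$. With $U_1,\dots,U_q$ independent and uniform on $[0,1)^\kappa$, put
$$\hat\xi_i:=n^{-1/2}\,\Xi\,(\nu_i+U_i-n_iPe).$$
Taking integer parts recovers $\nu_i$ from $\hat\xi_i$ alone.

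The increments $\nu_i-\nu_{i-1}$, with $\nu_0=0$, are independent multinomial vectors whose cell probabilities have positive limits. Let $h_n\to h$. By the local limit theorem for the multinomial law, the density of $(\hat\xi_i)_{i\le q}$ under $Q_{h_n/\sqrt n}$ converges pointwise to that of
$$\big(ht_i+W(t_i),\ W'(t_i)\big)_{i\le q}.$$
Here $W$ and $W'$ are independent standard Brownian motions of dimensions $d$ and $\kappa-d$. By Scheffé's lemma the convergence holds in total variation, uniformly over $h\in[-H,H]^d$.

Substitute the Gaussian vectors for the $\hat\xi_i$ in (2), and set $V:=(X',\omega,W')$ and $B(s):=sW(1/s)$. Since $ht_i+W(t_i)=t_i(h+B_i)$, the result has the required form. ■

Both devices used here are familiar. Drawing observations from prepared stacks is standard in bandit problems, and multinomial counts are smoothed by uniform variables in [Carter, 2002].

## 3 Lower bounds for last exit times

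Let $\pi_H$ be the uniform law on $[-H,H]^d$. Under a law $Q$, the errors defining $N_\varepsilon$ are measured from $\theta(Q)$. For real $n>0$ put $S_n:=\sqrt n\,\sup_{k\ge n}\|T_k-\theta\|$, so that
$$\{N_\varepsilon\ge n\}=\{S_n>\varepsilon\sqrt n\}.\tag{3}$$

### 3.1 Moments

Let $\Lambda:[0,\infty)\to[0,\infty)$ be convex and nondecreasing, with $\Lambda(0)=0$. The choice $\Lambda(y)=y^{2p}$ gives the moment of order $p\ge1/2$ of $\varepsilon^2N_\varepsilon$. Define
$$Z_A:=\sup_{0\le s\le1}\ \sup_{f\in\mathcal F}|A_fB(s)|.$$

**Theorem 2** *Assume (H1) and (H2), and let $c<E\Lambda(Z_A)$. There are $R,K,H>1$ such that every order-invariant estimator satisfies, with $\varepsilon=r/\sqrt n$,*
$$\liminf_{n\to\infty}\ \frac1{\log K}\int_{1/K}^1\frac{dr}r\int\pi_H(dh)\ E_{P_{h/\sqrt n}}\Lambda\big(R\wedge\varepsilon\sqrt{N_\varepsilon}\big)>c.\tag{4}$$
*In particular, for every total variation neighbourhood $\mathcal U$ of $P$ in $\mathcal P$,*
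$$\limsup_{\varepsilon\to0}\ \sup_{Q\in\mathcal U}E_Q\Lambda\big(\varepsilon\sqrt{N_\varepsilon}\big)\ge E\Lambda(Z_A).\tag{5}$$

To obtain the semiparametric bound, we optimize over submodels. We call centred functions $J_f\in L^2(P)$ *efficient influence functions* if, for every finite $\mathcal F_0\subset\mathcal F$ and $\delta>0$, some regular submodel has the following two properties: $A_f=P(J_f\dot\ell^\top)$ for all $f$, and each $J_f$, $f\in\mathcal F_0$, is within $\delta$ in $L^2(P)$ of the linear span of $\dot\ell$. The associated Kiefer–Müller process $Z$ is centred Gaussian with covariance
$$E\,Z(s,f)Z(t,f')=(s\wedge t)\,P(J_fJ_{f'}).$$

Part (ii) below is the last exit analogue of the minimax theorem of [Dvoretzky *et al.*, 1956].

**Corollary 1**

*(i) If efficient influence functions exist at $P$, then (5) holds with $\sup_{s\le1,f}|Z(s,f)|$ in place of $Z_A$.*

*(ii) Consider the estimation of an arbitrary distribution function on $\mathbb R$ in the supremum norm, and let $\mathbb K$ be the Kiefer process on $[0,1]^2$. For every $p\ge1/2$,*
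$$\inf_T\ \limsup_{\varepsilon\to0}\ \sup_QE_Q(\varepsilon^2N_\varepsilon)^p=E\sup|\mathbb K|^{2p},$$
*where $T$ ranges over order-invariant estimators. The empirical distribution function attains the infimum.*

**Proof of Theorem 2**

*Step 1.* Fix $c'$ with $c<c'<E\Lambda(Z_A)$. We show that there are $\rho$ and $H_0$ such that, for all $H\ge H_0$,
$$\liminf_{n\to\infty}\int\pi_H(dh)\,E_{P_{h/\sqrt n}}\Lambda(3\rho\wedge S_n)\ge c'.\tag{6}$$

For a finite set $\mathcal F_0\subset\mathcal F$ and a grid, write $|y|_*$ for the largest absolute entry of an array $y=(y_{i,f})_{i\le q,f\in\mathcal F_0}$. Let $A$ have rows $A_f$, $f\in\mathcal F_0$, and let $AB$ denote the array $(A_fB_i)$. By monotone convergence we can choose $\mathcal F_0$, the grid and $\rho$ so that
$$E\,1_\Omega\Lambda(|AB|_*)>c',\qquad \Omega:=\{\max_i|B_i|\le\rho,\ |AB|_*\le\rho\}.$$

Apply Theorem 1 to the $\mathcal F_0$-coordinates of $\sqrt n\,(T_{n_i}-\theta(P))$, with $\eta$ arbitrarily small. The function $\Lambda(3\rho\wedge\cdot)$ is bounded and Lipschitz. By (H2), it is then enough to bound from below, uniformly in $(\tau_i)$ and $V$, the quantity
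$$\mathcal R:=E\,\Lambda\Big(3\rho\wedge\big|\big(\tau_i(h+B_i,V)-Ah\big)_i\big|_*\Big),$$
where $h\sim\pi_H$ is independent of $(B,V)$.

Let $w_i(x,V)$ be $\tau_i(x,V)-Ax$ with each coordinate clipped to $[-2\rho,2\rho]$. On $\Omega$, each coordinate of $AB_i+w_i(h+B_i,V)$ is at most $3\rho$ in absolute value. It is also no larger in absolute value than the corresponding coordinate of $\tau_i(h+B_i,V)-Ah$. Therefore
$$\mathcal R\ge E\,1_\Omega\,\Lambda\big(\big|\big(AB_i+w_i(h+B_i,V)\big)_i\big|_*\big).$$

Put $b_i:=E\,w_i(h,V)$, a nonrandom vector. A shift of length at most $\rho$ changes $\pi_H$ by at most $d\rho/(2H)$ in total variation. So on $\Omega$, coordinatewise,
$$\big|E[w_i(h+B_i,V)\mid B]-b_i\big|\le2d\rho^2/H.$$
It is essential here that $w_i$ depends on $B$ only through $h+B_i$. Jensen's inequality, conditionally on $B$, gives
$$\mathcal R\ge E\,1_\Omega\Lambda(|AB+b|_*)-O(1/H).$$

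The law of $B$ and the event $\Omega$ are invariant under $B\mapsto-B$. By convexity,
$$E\,1_\Omega\Lambda(|AB+b|_*)=\tfrac12E\,1_\Omega\big\{\Lambda(|AB+b|_*)+\Lambda(|AB-b|_*)\big\}\ge E\,1_\Omega\Lambda(|AB|_*).$$
This proves (6).

*Step 2.* We now exchange tolerances for sample sizes. Take $R>\max(1,3\rho)$ and $K>R^2$. For $y>0$, $\varepsilon=r/\sqrt n$ and $t=y^2/r^2$, identity (3) reads
$$\{\varepsilon\sqrt{N_\varepsilon}\ge y\}=\{S_{nt}>y\}.$$
If $1/R\le y\le R$, then as $r$ runs over $[1/K,1]$ the variable $t$ covers $[R^2,K^2/R^2]$. Integrating against $\Lambda'(y)\,dy$ over $[1/R,R]$ gives, for every sample path,
$$\int_{1/K}^1\Lambda\big(R\wedge\varepsilon\sqrt{N_\varepsilon}\big)\frac{dr}r\ \ge\ \frac12\int_{R^2}^{K^2/R^2}\big\{\Lambda(R\wedge S_{nt})-\Lambda(1/R)\big\}\frac{dt}t.$$

If $h\sim\pi_H$, then $h/\sqrt n=h'/\sqrt{nt}$ with $h'\sim\pi_{H\sqrt t}$, and $H\sqrt t\ge H$. For $H\ge H_0$ we may thus use (6) at each $t$. By Fatou's lemma, the left side of (4) is at least
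$$\big(c'-\Lambda(1/R)\big)\Big(1-\frac{2\log R}{\log K}\Big).$$
This exceeds $c$ when $R$, and then $K$, are large. Finally, the laws $P_{h/\sqrt n}$, $h\in[-H,H]^d$, eventually all lie in $\mathcal U$, which gives (5). ■

**Proof of Corollary 1**

(i) The covariance of $(A_fB(1))_{f\in\mathcal F_0}$ is that of the projections of the $J_f$ on the span of $\dot\ell$. Let $\delta\to0$ and use Fatou's lemma. Then let $\mathcal F_0\uparrow\mathcal F$.

(ii) Let $P$ be uniform on $[0,1]$, and let $\mathcal F$ consist of the indicators of half-lines with rational endpoints. The submodels $(1+u^\top\dot\ell)\,dP$ with bounded scores show that $J_f=f-Pf$ are efficient influence functions. So (i) gives the lower bound.

For the empirical distribution function, the quantile transformation shows that $N_\varepsilon$ is stochastically largest under the uniform law, where (1) holds with $Z=\mathbb K$ [Hjort and Fenstad, 1992]. The Kolmogorov distances $D_n$ form a reverse submartingale. Doob's inequality and the Dvoretzky–Kiefer–Wolfowitz inequality give, for every $a\ge1$,
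$$P(N_\varepsilon\ge n)\le\varepsilon^{-2a}ED_n^{2a}\le C_a(n\varepsilon^2)^{-a}.$$
Hence all moments converge. ■

### 3.2 Quantiles

Theorem 2 concerns one estimator used for a range of tolerances. The next result concerns a single tolerance, and the estimator may be designed for it. Put
$$F_d(x):=\Pr\Big(\sup_{0\le s\le1}|B(s)|\le x\Big).$$

**Theorem 3** *Let $\theta$ take values in $\mathbb R^d$. Assume (H1) and (H2) for a $d$-dimensional submodel, with $\theta(P_u)=\theta(P)+Au+o(|u|)$ and $A$ invertible. Measure errors in the Mahalanobis norm $\|y\|=|A^{-1}y|$. There is a finite $x_d$, depending only on $d$, such that for every $x\ge x_d$ and every family $(T^\varepsilon)_{\varepsilon>0}$ of order-invariant estimators,*
$$\limsup_{H\to\infty}\ \limsup_{\varepsilon\to0}\int\pi_H(dh)\ P_{h\varepsilon}\big(\varepsilon^2N_\varepsilon(T^\varepsilon)<x^2\big)\le F_d(x).\tag{7}$$
*One may take $x_1=1.64$. Since $F_1(1.64)<0.8$, this covers every level of at least $0.8$ for a real parameter.*

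Neither order invariance nor a restriction on the level can be dropped. Consider $N(\theta,1)$ data.

* The estimator that freezes $\bar X_k$ at time $\lceil x^2/\varepsilon^2\rceil$ uses the order of the data. It satisfies $P(\varepsilon^2N_\varepsilon<x^2)\to2\Phi(x)-1$, which exceeds $F_1(x)$.
* Round $\bar X_k$ to the nearest point of $\varepsilon(\omega+6\mathbb Z)$, with $\omega$ uniform on $[0,6]$. This estimator is order-invariant. With probability $1/3$ some lattice point is within $\varepsilon$ of $\theta$, and that point is chosen whenever $|\bar X_k-\theta|<2\varepsilon$. So at every $\theta$,
$$\liminf_{\varepsilon\to0}P(\varepsilon^2N_\varepsilon<x^2)\ge F_1(2x)/3.$$
This exceeds $F_1(x)$ for all small $x$. At $x=0.85$ the two values are $0.27$ and $0.23$.

We do not determine the critical level.

The proof uses two classical inequalities, with $\Phi$ and $\varphi$ the standard normal distribution function and density.

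* By [Brascamp *et al.*, 1974], an integral over $(\mathbb R^d)^q$ of a product of nonnegative functions of linear combinations of the variables does not decrease when each function is replaced by its symmetric decreasing rearrangement.
* By [Ehrhard, 1983], if $\mu$ is a Gaussian measure, then $\Phi^{-1}\circ\mu$ is concave on convex sets with respect to Minkowski combinations.

**Proof of Theorem 3**

For a grid and $a\in[0,\infty)^q$ put $p(a):=\Pr(|B_i|\le a_i\text{ for all }i)$, and let $\mathbf 1=(1,\dots,1)$. By Ehrhard's inequality, $\Phi^{-1}\circ p$ is concave on $(0,\infty)^q$. Refining the grid shows that $\psi:=\Phi^{-1}\circ F_d$ is concave. It is also smooth, since the exit time of $B$ from the unit ball has a smooth density.

*Step 1: a numerical condition.* Put $\iota(x):=\psi(x)-x\psi'(x)$. We claim that for $x\ge x_d$,
$$\psi(x)>0\qquad\text{and}\qquad F_d(x)-xF_d'(x)>\Phi(\iota(x)).\tag{8}$$

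We have $\psi(x)\le x$, because $F_d\le\Phi$. Also $\psi(x)/x\to1$, because $\log(1-F_d(x))\sim-x^2/2$. By concavity $\psi'\ge1$, so $\iota\le0$, and $\iota$ is nondecreasing. Moreover $xF_d'=x\psi'\varphi(\psi)\to0$. Hence (8) holds for all large $x$.

For $d=1$,
$$F_1(x)=1-4\sum_{j\ge0}(-1)^j\big\{1-\Phi((2j+1)x)\big\}.$$
Termwise differentiation gives $F_1''<0$ on $[1.64,\infty)$, so $F_1-xF_1'$ increases there. The series gives the following values.

| $x$ | $F_1(x)$ | $xF_1'(x)$ | $F_1(x)-xF_1'(x)$ |
|---|---|---|---|
| 1.64 | 0.7980 | 0.6819 | 0.116 |
| 2.05 | 0.9193 | 0.4001 | 0.519 |

At $x=2.05$ we have $\psi=1.400$ and $\iota=-1.27$, so $\Phi(\iota)<0.103$. On $[1.64,2.05]$, condition (8) follows from $0.116>0.103$. Beyond $2.05$ it follows from $0.519>1/2$.

*Step 2: a supporting hyperplane for $p$.* Fix $x\ge x_d$. Let $(c_i)$ be a supergradient of $\Phi^{-1}\circ p$ at $x\mathbf1$. The $c_i$ are nonnegative because $p$ is increasing. Put
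$$z:=\Phi^{-1}(p(x\mathbf1)),\qquad L:=x\sum_ic_i.$$
Take nested grids for which the points $1/t_i$ become dense in $[0,1]$. The concave functions $y\mapsto\Phi^{-1}(p(y\mathbf1))$ then converge to $\psi$, so $z\to\psi(x)$ and $L\to x\psi'(x)$. By (8), every sufficiently fine grid has
$$z>0,\qquad \Phi(z)-L\varphi(z)>\Phi(z-L).$$

Consider the function $y\mapsto\Phi(z)+y\varphi(z)-\Phi(z+y)$. It is nonnegative for $y\ge-z$, concave for $y\le-z$, and positive at $y=-L$. It is therefore nonnegative on $[-L,\infty)$.

For $a\in[0,\infty)^q$, the number $y=\sum_ic_i(a_i-x)$ is at least $-L$, and $p(a)\le\Phi(z+y)$. We conclude that
$$p(a)\le p(x\mathbf1)+\varphi(z)\sum_ic_i(a_i-x)\qquad\text{for all }a\in[0,\infty)^q.\tag{9}$$

*Step 3: rules that use the current position.* Let $\tau_i$ and $V$ be arbitrary, as in Theorem 1, with $\tau_i$ taking values in $\mathbb R^d$. For $\rho>0$ define
$$D_i(h,V):=\{b\in\mathbb R^d:\ |b|\le\rho,\ |\tau_i(h+b,V)-h|\le x\},$$
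and let $a_i(h,V)$ be the radius of a ball with the same volume.

The density of $(B_i)_{i\le q}$ is a product of symmetric decreasing functions of $B_q$ and of the increments $B_i-B_{i+1}$. The rearrangement inequality gives
$$\Pr\big(B_i\in D_i(h,V)\text{ for all }i\mid V\big)\le p\big(a(h,V)\big).$$

Substitute $y=h+b$. Then $y$ lies in $[-H-\rho,H+\rho]^d$, and for each $y$ the admissible $h$ lie in a ball of radius $x$. By Fubini's theorem,
$$\int a_i(h,V)^d\,\pi_H(dh)\le x^d(1+\rho/H)^d.$$
By Jensen's inequality, the $\pi_H$-mean of $a_i$ is at most $x(1+\rho/H)$. Averaging (9), we obtain
$$\int\pi_H(dh)\Pr\Big(\max_i|\tau_i(h+B_i,V)-h|\le x\Big)\le p(x\mathbf1)+\varphi(z)L\frac\rho H+\Pr\big(\max_i|B_i|>\rho\big).\tag{10}$$

*Step 4: conclusion.* Put $n=x^2/\varepsilon^2$. By (3), the event in (7) is $\{S_n\le x\}$. After a rescaling of $H$, the prior is that of $P_{h/\sqrt n}$ with $h\sim\pi_H$.

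Let $x'>x$ and $Y_i:=\sqrt n\,A^{-1}(T^\varepsilon_{n_i}-\theta(P))$. For small $\varepsilon$, (H2) shows that $S_n\le x$ implies $\max_i|Y_i-h|\le x'$. Apply Theorem 1 to the $Y_i$, and then (10) with $x'$ in place of $x$. Let, in this order, $\varepsilon\to0$, $\eta\to0$, $H\to\infty$ and $\rho\to\infty$. Then refine the grid and let $x'\downarrow x$. This gives (7). ■

## 4 Last exit times for adaptive estimates

Let $T$ be a nonrandomized estimator, not necessarily order-invariant. We consider laws $P$ for which there is a function $J=J_P:\mathcal X\to\ell^\infty(\mathcal F)$ with the following properties.

**(H3)** $PJ=0$, $P\|J\|^2<\infty$, and $R_n:=T_n-\theta-P_nJ$ satisfies $\sqrt n\,\|R_n\|\to0$ in probability.

**(H4)** $\{J_f:f\in\mathcal F\}$ is a $P$-Donsker class. This is automatic when $\mathcal F$ is finite.

Earlier time-uniform results ask more of the remainder. [Hjort and Fenstad, 1992] and [Grønneberg and Hjort, 2011] assume $\sqrt n\sup_{k\ge n}\|R_k\|\to0$ in probability, and [Dalal *et al.*, 2024] strengthen the conditions on nuisance estimates to obtain almost sure expansions. We keep (H3) and modify the estimator.

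For a function $\chi$ of $m\le k$ observations, let $U_k\chi$ be its average over all ordered $m$-tuples of distinct indices in $\{1,\dots,k\}$. Define $M_{k,m}\in\ell^\infty(\mathcal F)$ by letting its coordinate $f$ be the unique root $t$ of
$$U_k\tanh\big(\sqrt m\,(T_{m,f}-t)\big)=0.$$
Let $[\,\cdot\,]_a$ denote coordinatewise clipping to $[-a,a]$. Put $T_1^*:=T_1$. For $j\ge1$ and $2^j\le k<2^{j+1}$, put $m_j:=2^{\lfloor j/2\rfloor}$ and
$$T_k^*:=M_{k,m_j}+\sum_{m_j<m\le2^{j-1}}\big[M_{k,m}-M_{k,m/2}\big]_{1/\sqrt m},\tag{11}$$
where $m$ runs over powers of two.

The estimator $T^*$ is order-invariant and is built from $T$ alone. It combines two known ideas: robust centres over all subsamples, studied for the mean by [Minsker, 2022], and comparison across scales, as in [Lepski, 1990] and [Devroye *et al.*, 2016]. We make no claim about its computational cost.

**Theorem 4** *Assume (H3) and (H4) at $P$, and let $N_\varepsilon$ be the last exit time of $T^*$.*

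*(i) For every $K>1$, $\ \sqrt n\max_{n\le k\le Kn}\|T_k^*-\theta-P_kJ\|\to0$ in probability.*

*(ii) There are $C,c>0$ such that, for all $n$ and $\varepsilon$,*
$$P(N_\varepsilon\ge n)\le C\big(e^{-cn\varepsilon^2}+e^{-c\sqrt n}\big).$$

*(iii) $\varepsilon^2N_\varepsilon$ converges in law, with all moments, to $\sup_{s\le1,f}Z(s,f)^2$, where $Z$ is the Kiefer–Müller process of $J$.*

*If $\mathcal F$ is finite, these statements are uniform over any set of laws on which the convergence in (H3) is uniform and $\|J_P\|^2$ is uniformly integrable. Convergence in law is then measured by the bounded Lipschitz distance.*

For a parameter in $\mathbb R^d$ we apply (11) to the coordinates. Statements (i) and (ii) do not depend on the norm, and the proof of (iii) works for any norm.

Now let $\mathcal P=\{P_{\theta,g}\}$, where $\theta$ lies in an open subset of $\mathbb R^d$ and $g$ is a nuisance parameter. Assume that for each $g$ the family is differentiable in quadratic mean at every $\theta$, with score $\dot\ell_{\theta,g}$ and nonsingular information $I=I(\theta,g)$. Put
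$$Z_{\theta,g}:=\sup_{s\le1}\|I^{-1/2}B(s)\|,$$
where the norm is arbitrary, and is the absolute value when $d=1$.

An estimator not using $g$ is *adaptive* if it satisfies (H3) at every $(\theta,g)$ with $J=I^{-1}\dot\ell_{\theta,g}$. An estimator is *regular* if, at every $(\theta,g)$, the law of $\sqrt n(T_n-\theta_n)$ under $P_{\theta_n,g}$, with $\theta_n=\theta+h/\sqrt n$, has a limit that does not depend on $h$.

**Corollary 2**

*(i) Fix $g$, $p\ge1/2$, and an order-invariant estimator, which may use $g$. For Lebesgue almost every $\theta$,*
$$\limsup_{\varepsilon\to0}E_{\theta,g}(\varepsilon^2N_\varepsilon)^p\ge EZ_{\theta,g}^{2p}.$$
*If $d=1$, then for any family $(T^\varepsilon)$ of order-invariant estimators, almost every $\theta$ and all $x\ge1.64$,*
$$\liminf_{\varepsilon\to0}P_{\theta,g}(\varepsilon^2N_\varepsilon<x^2/I)\le F_1(x).$$

*(ii) If an adaptive estimator exists, then there is a regular order-invariant estimator, not using $g$, such that $\varepsilon^2N_\varepsilon\to Z_{\theta,g}^2$ in law and with all moments at every $(\theta,g)$.*

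*(iii) Conversely, let $d=1$. A regular estimator not using $g$, with this limit law at every $(\theta,g)$, is adaptive.*

For a real parameter, the existence problem for last exit times is thus the same as the classical one studied by [Bickel, 1982] and [Klaassen, 1987]. For example, [Stone, 1975] gives an adaptive estimator of the centre of any symmetric density $g$ with finite Fisher information. Its version (11) satisfies
$$\varepsilon^2EN_\varepsilon\to2\mathsf G/I(g)$$
for every such $g$, without any moment or further smoothness condition. No order-invariant estimator has a smaller upper limit on a set of centres of positive measure, even if $g$ is known.

The proof of Theorem 4 needs two lemmas.

**Lemma 1** *Let $\chi$ be a function of $m$ observations with values in $[0,1]$ and mean $\mu$. For $n\ge m$ and $y>0$,*
$$P\Big(\sup_{k\ge n}U_k\chi>y\Big)\le(e\mu/y)^{y\lfloor n/m\rfloor}.$$

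**Proof**

We may assume $y>\mu>0$. Put $q=\lfloor n/m\rfloor$. As in [Hoeffding, 1963], $U_n\chi$ is an average, over permutations, of means of $q$ independent copies of $\chi$. By Jensen's inequality,
$$Ee^{\lambda qU_n\chi}\le\exp\{q\mu(e^\lambda-1)\}.$$
The sequence $(U_k\chi)$ is a reverse martingale. Apply Doob's inequality with $e^\lambda=y/\mu$. ■

Put $J^{(m)}:=J\,1\{\|J\|^2\le m\}$.

**Lemma 2** *Assume (H3), and let $\delta,\eta\in(0,1)$. For all large $m$ and all $n\ge2m$, with probability at least $1-\eta^{n/m}$, we have for every $k\ge n$*
$$\sqrt m\,\|M_{k,m}-\theta-P_kJ^{(m)}\|\le\delta,\qquad\sqrt m\,\|P_k(J^{(m)}-J^{(m/2)})\|\le\delta.$$

**Proof**

Let $v_m:=\min\{1,(\|J\|^2/m)^{3/2}\}$. Since $mv_m\le\|J\|^2$, dominated convergence gives $mPv_m\to0$. Consider the inequalities
$$P_k\|J^{(m)}\|^2\le a,\qquad mP_kv_m\le\gamma,\qquad U_k1\{\sqrt m\|R_m\|>\gamma\}\le\gamma.\tag{12}$$

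We apply Lemma 1 to $\|J^{(m)}\|^2/m$, to $v_m$, and to the indicator. The first inequality fails for some $k\ge n$ with probability at most $(eP\|J\|^2/a)^{an/m}$. Fix $a$ so that this is at most $(\eta/3)^{n/m}$. For any fixed $\gamma>0$, the other two have the same bound once $m$ is large. It remains to show that (12) implies the two conclusions when $\gamma$ is small in terms of $a$ and $\delta$.

The second conclusion follows from
$$\sqrt m\,\|P_k(J^{(m)}-J^{(m/2)})\|\le mP_k1\{\|J\|^2>m/2\}\le2^{3/2}\gamma.$$

For the first, fix the sample and a coordinate $f$. Regard $U_k$ as expectation over a random subsample $\mathcal S$ of size $m$. Put
$$\zeta:=\frac1{\sqrt m}\sum_{i\in\mathcal S}\big(J_f^{(m)}(X_i)-P_kJ_f^{(m)}\big),\qquad\zeta':=\sqrt m\,\big(T_{m,f}(X_{\mathcal S})-\theta_f-P_kJ_f^{(m)}\big).$$
The probability that $\mathcal S$ contains a point with $\|J\|^2>m$ is at most $mP_kv_m\le\gamma$. So $|\zeta-\zeta'|\le\gamma$ except with probability $2\gamma$. Consequently, for all $t$,
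$$|U_k\tanh(\zeta'-t)-U_k\tanh(\zeta-t)|\le5\gamma.\tag{13}$$

Let $s^2\le a$ be the empirical variance of $J_f^{(m)}$. Then $U_k\zeta^2\le s^2$. We use the Berry–Esseen bound for sampling without replacement [Höglund, 1978]. For centred population values $b_1,\dots,b_k$ and sampling fraction $\alpha=m/k$, it bounds the Kolmogorov distance between the sample sum and a centred normal law by
$$C\{\alpha(1-\alpha)\}^{-1/2}\sum|b_i|^3\Big/\Big(\sum b_i^2\Big)^{3/2},$$
with $C$ absolute. Here $\alpha\le1/2$ and $m^{-1/2}P_k\|J^{(m)}\|^3\le mP_kv_m\le\gamma$, so the distance is at most $C'\gamma/s^3$. The function $\tanh$ is odd, has total variation $2$, and satisfies $|\tanh y|\le|y|$. Therefore
$$|U_k\tanh\zeta|\le\min\{s,\,2C'\gamma/s^3\}\le(2C'\gamma)^{1/4}.\tag{14}$$

By Chebyshev's inequality, $|\zeta|\le\sqrt{2a}$ with probability at least $1/2$. Hence
$$U_k\tanh(\zeta-\delta)\le U_k\tanh\zeta-\tfrac12\delta\tanh'(\sqrt{2a}+1).$$
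With (13) and (14), this gives $U_k\tanh(\zeta'-\delta)<0$ for small $\gamma$. In the same way $U_k\tanh(\zeta'+\delta)>0$. So the root $\sqrt m\,(M_{k,m}-\theta-P_kJ^{(m)})_f$ lies in $(-\delta,\delta)$. The choice of $\gamma$ does not depend on $f$. ■

**Proof of Theorem 4**

Fix $\delta,\eta\le1/4$. Let $j$ be large, and let $m$ be a power of two with $m_j\le m\le2^{j-1}$. Apply Lemma 2 with $n=2^j$ at every dyadic level $m'\in[m_j,m]$. Outside an event of probability at most
$$\sum_{i\ge0}\eta^{2^{i+j}/m}\le2\eta^{2^j/m},$$
we have, for all $k\in[2^j,2^{j+1})$ and all dyadic $m'\in(m_j,m]$,
$$\sqrt{m'}\,\|M_{k,m'}-M_{k,m'/2}\|\le(2+\sqrt2)\delta<1.$$
No term of (11) up to level $m$ is then clipped, and these terms telescope. The remaining terms are bounded by their clipping levels, so
$$\sqrt m\,\|T_k^*-M_{k,m}\|\le\sum_{i\ge1}2^{-i/2}<3.\tag{15}$$

(i) Take $m=2^{j-1}$. On the event just described, $T_k^*=M_{k,m}$ and $\sqrt m\,\|T_k^*-\theta-P_kJ^{(m)}\|\le\delta$. Also $P_kJ^{(m)}=P_kJ$ for all $k<2^{j+1}$, except with probability $4mP(\|J\|^2>m)\to0$. Since $\delta$ and $\eta$ are arbitrary, and $[n,Kn]$ meets a bounded number of dyadic blocks, (i) follows.

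(ii) By (H3) and (H4), there is $b$ such that $P(\sqrt m\,\|T_m-\theta\|>b)\le1/100$ for all large $m$. By Lemma 1, outside an event of probability $e^{-c2^j/m}$, this inequality on $T_m$ occurs for at most one third of the subsamples, for every $k\ge2^j$. Since $\frac23\tanh1>\frac13$, it follows that $\sqrt m\,\|M_{k,m}-\theta\|\le b+1$. With (15),
$$P\Big(\max_{2^j\le k<2^{j+1}}\sqrt m\,\|T_k^*-\theta\|>b+4\Big)\le3e^{-c2^j/m}.$$

Suppose that $2^j\varepsilon^2\ge4(b+4)^2$. Let $m$ be the least power of two that is at least $\max\{m_j,(b+4)^2/\varepsilon^2\}$. Then $m\le2^{j-1}$. An error larger than $\varepsilon$ therefore occurs in block $j$ with probability at most
$$3e^{-c'2^j\varepsilon^2}+3e^{-c'2^{j/2}}.$$
Summing over the blocks that meet $[n,\infty)$ gives (ii) when $n$ and $n\varepsilon^2$ are large. The other cases are covered by enlarging $C$.

(iii) Use (i) and the functional limit theorem for the sequential empirical process ([Sheehy and Wellner, 1992]; [van der Vaart and Wellner, 1996], Theorem 2.12.1). They give
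$$\sqrt n\max_{n\le k\le Kn}\|T_k^*-\theta\|\ \xrightarrow{d}\ \sup_{1\le t\le K}\|Z(t,\cdot)\|/t\ \overset d=\sup_{1/K\le s\le1}\|Z(s,\cdot)\|.$$
By (ii), for every $y>0$,
$$\limsup_nP\Big(\sqrt n\sup_{k\ge Kn}\|T_k^*-\theta\|>y\Big)\le Ce^{-cKy^2}.$$
Letting $K\to\infty$ shows that $S_n$ converges in law to $\sup_{s\le1}\|Z(s,\cdot)\|$, and (3) gives the limit law of $\varepsilon^2N_\varepsilon$. For $\varepsilon\le1$, (ii) also gives $P(\varepsilon^2N_\varepsilon\ge y)\le C(e^{-cy}+e^{-c\sqrt y})$. Hence all moments converge.

For finite $\mathcal F$, the constants in Lemma 2, (i) and (ii) depend on $P$ only through the speed of convergence in (H3) and the tails of $\|J\|^2$. For the uniform version of (iii), take any sequence of laws in the given set, and pass to a subsequence along which the covariance of $J$ converges. Uniform integrability gives Lindeberg's condition, so the functional limit theorem holds along that subsequence. ■

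**Proof of Corollary 2**

(i) The set of $\theta$ where the first inequality fails is a countable union of sets
$$\mathcal E=\big\{\theta:\ E_{\theta,g}(\varepsilon^2N_\varepsilon)^p\le c<EZ_{\theta,g}^{2p}\ \text{ for all }\varepsilon\le\varepsilon_0\big\},$$
with $c$ and $\varepsilon_0$ rational. Suppose that one of them has positive outer measure. By Lebesgue's density theorem it contains a point $\theta_0$ of outer density one.

Apply (4) to the submodel $P_u=P_{\theta_0+I^{-1/2}u,\,g}$, with $I=I(\theta_0,g)$. For small $\varepsilon$, the risk is at most $c$ on a measurable set containing $\mathcal E$. The prior mass of this set tends to one, uniformly in $r$, and the loss in (4) is bounded. So the left side of (4) is at most $c$, a contradiction.

For the second inequality, fix a rational $y>0$. The same argument, with Theorem 3 in place of Theorem 2, gives
$$\liminf_{\varepsilon\to0}P_{\theta,g}(\varepsilon^2N_\varepsilon<y)\le F_1(\sqrt{yI})$$
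for almost every $\theta$ with $\sqrt{yI}\ge1.64$. Then let $y\downarrow x^2/I$ along the rationals.

(ii) Apply Theorem 4 to an adaptive estimator. By part (i) of that theorem, $T^*$ is again adaptive. It is regular by Le Cam's third lemma.

(iii) By the convolution theorem [Hájek, 1970], $\sqrt{nI}\,(T_n-\theta)$ converges in law to $\xi+\Delta$, with $\xi$ standard normal and independent of $\Delta$. Moreover, $\Delta=0$ if and only if (H3) holds with $J=I^{-1}\dot\ell_{\theta,g}$.

With $\varepsilon=x/\sqrt{nI}$, the event $\{|T_n-\theta|>\varepsilon\}$ implies $N_\varepsilon\ge n$. The assumed limit law gives
$$\Pr(|\xi+\Delta|>x)\le1-F_1(x)\le4\{1-\Phi(x)\}\qquad\text{for all }x>0.$$
If $\Pr(|\Delta|\ge y)=\beta>0$ for some $y>0$, the left side is at least $\beta\{1-\Phi(x-y)\}$. This is impossible as $x\to\infty$. Hence $\Delta=0$. ■

## References

[Atlagh *et al.*] M. Atlagh, M. Broniatowski, and G. Celant. Last exit times for a class of asymptotically linear estimators.

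[Bickel, 1982] P.J. Bickel. On adaptive estimation. *Annals of Statistics*, 10:647–671, 1982.

[Brascamp *et al.*, 1974] H.J. Brascamp, E.H. Lieb, and J.M. Luttinger. A general rearrangement inequality for multiple integrals. *Journal of Functional Analysis*, 17:227–237, 1974.

[Carter, 2002] A.V. Carter. Deficiency distance between multinomial and multivariate normal experiments. *Annals of Statistics*, 30:708–730, 2002.

[Dalal *et al.*, 2024] A. Dalal, P. Blöbaum, S. Kasiviswanathan, and A. Ramdas. Anytime-valid inference for double/debiased machine learning of causal parameters. arXiv:2408.09598, 2024.

[Devroye *et al.*, 2016] L. Devroye, M. Lerasle, G. Lugosi, and R.I. Oliveira. Sub-Gaussian mean estimators. *Annals of Statistics*, 44:2695–2725, 2016.

[Dvoretzky *et al.*, 1956] A. Dvoretzky, J. Kiefer, and J. Wolfowitz. Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. *Annals of Mathematical Statistics*, 27:642–669, 1956.

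[Ehrhard, 1983] A. Ehrhard. Symétrisation dans l'espace de Gauss. *Mathematica Scandinavica*, 53:281–301, 1983.

[Grønneberg and Hjort, 2011] S. Grønneberg and N.L. Hjort. On the errors committed by sequences of estimator functionals. *Mathematical Methods of Statistics*, 20:327–346, 2011. Also arXiv:2602.23021.

[Hájek, 1970] J. Hájek. A characterization of limiting distributions of regular estimates. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 14:323–330, 1970.

[Hirano and Porter, 2023] K. Hirano and J.R. Porter. Asymptotic representations for sequential decisions, adaptive experiments, and batched bandits. arXiv:2302.03117, 2023.

[Hjort and Fenstad, 1992] N.L. Hjort and G. Fenstad. On the last time and the number of times an estimator is more than ε from its target value. *Annals of Statistics*, 20:469–489, 1992. Also arXiv:2603.09629.

[Hoeffding, 1963] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

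[Höglund, 1978] T. Höglund. Sampling from a finite population. A remainder term estimate. *Scandinavian Journal of Statistics*, 5:69–71, 1978.

[Klaassen, 1987] C.A.J. Klaassen. Consistent estimation of the influence function of locally asymptotically linear estimators. *Annals of Statistics*, 15:1548–1562, 1987.

[Lepski, 1990] O.V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and its Applications*, 35:454–466, 1990.

[Minsker, 2022] S. Minsker. U-statistics of growing order and sub-Gaussian mean estimators with sharp constants. arXiv:2202.11842, 2022.

[Sheehy and Wellner, 1992] A. Sheehy and J.A. Wellner. Uniform Donsker classes of functions. *Annals of Probability*, 20:1983–2030, 1992.

[Stone, 1975] C.J. Stone. Adaptive maximum likelihood estimators of a location parameter. *Annals of Statistics*, 3:267–284, 1975.

[Stute, 1983] W. Stute. Last passage times of M-estimators. *Scandinavian Journal of Statistics*, 10:301–305, 1983.

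[van der Vaart, 1991] A.W. van der Vaart. An asymptotic representation theorem. *International Statistical Review*, 59:97–121, 1991.

[van der Vaart and Wellner, 1996] A.W. van der Vaart and J.A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
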